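\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\PP}{\mathcal P}
\newcommand{\RR}{\mathcal R}

\begin{document}
\title{Two-sided estimates for the conditioning and the spurious poles of Pad\'e approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beckermann and Matos showed that a rational function of type $(m,n)$ has neither Froissart doublets nor small residues in the unit disk if its Sylvester-like matrix $S$ has a modest condition number $\kappa(S)$. We strengthen this theorem and, for Pad\'e approximants, prove a converse.

Consider a nondegenerate $[m|n]$ Pad\'e approximant of a series with normalized coefficients, and let $\sigma$ be the smallest singular value of the underlying Toeplitz matrix. For bounded $m/n$ we show that $\kappa(S)$ agrees, up to a fixed power of $(n+1)/\sigma$, with an explicit function of the poles in the open unit disk. In this range an approximant is thus well-conditioned if and only if it is robust and has no pole in $|z|<1-\mathcal O((\log n)/n)$. For $m\ge n-1$ we prove that robustness is also necessary for forward stability. Finally, for any nondegenerate rational function, we enlarge the chordal neighborhood in which functions of the same type are nondegenerate and have no small residues in the disk. Its radius is now proportional to $\kappa(S)^{-1}$ instead of $\kappa(S)^{-2}$. For $m=n$, this radius and our bounds for doublets and residues are optimal up to absolute constants.
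\end{abstract}

\noindent{\bf AMS Classification (2020):} 41A21, 65F22, 65F35

\section{Introduction and statement of the main results}\label{sec1}

Pad\'e approximants are a standard tool for recovering a function $f(z)=\sum c_jz^j$ from finitely many Taylor coefficients. Throughout, $m\ge0$ and $n\ge1$ are integers, $N=m+n+1$, and $\PP_k$ is the space of polynomials of degree at most $k$. The $[m|n]$ Pad\'e approximant $r=p/q$ is given by
\begin{equation}\label{pade}
 p\in\PP_m,\qquad q\in\PP_n\setminus\{0\},\qquad f(z)q(z)-p(z)=\mathcal O(z^N)_{z\to0}.
\end{equation}
Its main defect is that it may have spurious poles, unrelated to the singularities of $f$. In practice one recognizes such a pole by a nearby zero (a Froissart doublet) or by a small residue.

Gonnet, G\"uttel and Trefethen \cite{GGT} proposed to lower $m$ and $n$ until the Toeplitz matrix behind \eqref{pade} has full numerical rank. These robust approximants can still have spurious poles \cite{Masc,BM}. Beckermann and Matos \cite{BM} therefore introduced the smaller class of well-conditioned approximants, for which they excluded doublets and small residues in the unit disk. Other sufficient conditions were given later by Beckermann, Labahn and Matos \cite{BLM}. Our aim is to determine what separates the two classes, and to find the correct order of the estimates in \cite{BM}.

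We first fix some notation. We write $\D$ for the closed unit disk, $\TT$ for the unit circle, and $\RR_{m,n}$ for the set of quotients $p/q$ with $p\in\PP_m$, $q\in\PP_n\setminus\{0\}$. A polynomial is identified with its coefficient vector, so that its Euclidean norm $\|\cdot\|$ is its norm in $L^2(\TT)$ for normalized arc length. The maximum norm on $\TT$ is $\|\cdot\|_\infty$. For a matrix $A$ of full row rank, $\|A\|$ is the spectral norm, $A^\dagger=A^*(AA^*)^{-1}$ and $\kappa(A)=\|A\|\,\|A^\dagger\|$. The chordal metric and the spherical derivative are
\[
 \chi(a,b)=\frac{|a-b|}{\sqrt{1+|a|^2}\sqrt{1+|b|^2}},\qquad r^\#=\frac{|r'|}{1+|r|^2},
\]
and $\chi_E(r,\widetilde r)=\max_{z\in E}\chi(r(z),\widetilde r(z))$. For Pad\'e approximants we use the scaling of \cite{BM},
\begin{equation}\label{scaling}
 \sum_{j=0}^{N-1}|c_j|^2=1 .
\end{equation}

\subsection{The underlying matrices and known results}

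For a power series $h$, let $Q(h)$ be the lower triangular Toeplitz matrix of order $N$ that represents multiplication by $h$ modulo $z^N$. Then $Q(h_1h_2)=Q(h_1)Q(h_2)$, and $\|Q(h)\|\le\|h\|_\infty$ if $h$ is analytic on $\D$. The four matrices of \cite{BM} are
\[
 C=(c_{m+i-j})_{i=1,\dots,n;\ j=0,\dots,n},\qquad Q=Q(q),
\]
where $c_j=0$ for $j<0$, and the matrices of the two maps from $\PP_m\times\PP_n$ to $\PP_{N-1}$
\[
 T(u,v)=u-fv \bmod z^N,\qquad S(u,v)=qu-pv .
\]
By \eqref{pade} we have $S=QT$. The function $p/q$ is \emph{nondegenerate} if $p,q$ are coprime and $\deg p=m$ or $\deg q=n$. This holds if and only if $S$ has full row rank \cite[Lemma~3.1]{BM}. For a nondegenerate Pad\'e approximant, $Q$ is therefore invertible, and $T$ and $C$ have full row rank. We then put
\[
 K=\|C^\dagger\|=1/\sigma_n(C).
\]
The approximant is called \emph{robust} if $K$ is modest, and \emph{well-conditioned} if $\kappa(S)$ is modest. Here one may read ``modest'' as bounded by a fixed power of $N$.

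For a nondegenerate $r=p/q\in\RR_{m,n}$, the following is proved in \cite[Theorems~1.3 and~1.4]{BM}.
\begin{description}
\item[(R1)] If $\widetilde r$ is meromorphic on $\D$ and $\chi_\D(r,\widetilde r)\le1/3$, then a pole and a zero of $\widetilde r$ in $\D$ are at distance at least $1/(3\sqrt2N^{3/2}\kappa(S))$.
\item[(R2)] If $\widetilde r\in\RR_{m,n}$ and $\chi_\D(r,\widetilde r)\le1/(6N^2\kappa(S)^2)$, then the residue of $\widetilde r$ at a simple pole in $\D$ has modulus at least $1/((2N)^{3/2}\kappa(S))$.
\item[(R3)] If $\widetilde r\in\RR_{m-1,n-1}$, then $\chi_\D(r,\widetilde r)\ge1/(2N^2\kappa(S)^2)$.
\end{description}
The authors conjecture that (R3) holds with $\kappa(S)$ in place of $\kappa(S)^2$. In \cite[\S7]{BM} they also ask whether (R1) and (R2) are sharp, and how robust and well-conditioned approximants are related. We begin with the last question.

\subsection{Well-conditioned Pad\'e approximants and poles in the disk}

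Let $\tau_1,\dots,\tau_\ell$ be the poles of a nondegenerate Pad\'e approximant in the open unit disk, repeated according to multiplicity. They are nonzero, since $Q$ is invertible. Define
\[
 \rho=\min\{1,|\tau_1|,\dots,|\tau_\ell|\},\qquad
 B(z)=\prod_{j=1}^\ell\frac{z-\tau_j}{1-\overline{\tau_j}z},\qquad
 \beta=\|Q(1/B)\| .
\]
The number $\beta$ depends only on $N$ and on these poles. We will see that
\begin{equation}\label{beta}
 \rho^{-N}\le\beta\le|\tau_1\cdots\tau_\ell|^{-N}.
\end{equation}
Thus $\beta=1$ if $\ell=0$, and $\beta=|\tau_1|^{-N}$ if $\ell=1$. Our main result compares $\kappa(S)$ with $\beta$.

\begin{theorem}\label{thm_main}
Let $r$ be a nondegenerate $[m|n]$ Pad\'e approximant of a series satisfying \eqref{scaling}, and put
\[
 G=12(n+1)^2K,\qquad \gamma=9+2m/n .
\]
\begin{description}
\item[(a)] We have $\max\{K,\beta\}\le(n+2)\,\kappa(S)$. In particular, $r$ has no pole in the disk $|z|<((n+2)\kappa(S))^{-1/N}$.
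\item[(b)] Conversely,
\[
 \kappa(S)\le G^{\gamma}\,\min\bigl\{\beta,\ \rho^{-(5m+17n)}\bigr\}.
\]
\item[(c)] Suppose that $\tau_1,\dots,\tau_\ell$ are simple, with residues $\alpha_1,\dots,\alpha_\ell$. Put $\alpha=\min\{1,|\alpha_1|,\dots,|\alpha_\ell|\}$ and $\Delta=\min\{1,|B'(\tau_1)|,\dots,|B'(\tau_\ell)|\}$. Then
\[
 \kappa(S)\le\frac{N^{5/2}G^{2\gamma}}{\Delta^2\,\alpha}.
\]
\end{description}
\end{theorem}

Part (a) follows quickly from $S=QT$; the substance lies in the converse statements (b) and (c). For $m\le n$, for instance, we get
\[
 \frac1{n+2}\le\frac{\kappa(S)}{\beta}\le\bigl(12(n+1)^2K\bigr)^{11}.
\]
For any family of approximants with bounded $m/n$, it follows that $\kappa(S)$ is bounded by a power of $N$ if and only if $K$ is bounded by a power of $N$ and $\log(1/\rho)=\mathcal O((\log N)/N)$. Poles inside the disk are thus the only reason why such a robust approximant can be ill-conditioned. Poles on or outside the circle cannot have this effect.

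Part (c) is a converse of (R2). For bounded $m/n$, it shows that the bound in (R2) is attained, up to modest factors, by \emph{every} robust ill-conditioned approximant whose poles in the disk are simple and separated, in the sense that $1/\Delta$ is modest. There is no such converse for doublets (Example~\ref{ex_doublet}), and $\gamma$ has to depend on $m/n$ (Example~\ref{ex_ratio}). We do not claim that the exponents in (b) and (c) are optimal.

The theorem also gives a criterion for uniform convergence of robust approximants, a topic raised in \cite[\S8]{GGT}.

\begin{corollary}\label{cor_conv}
Let $f\not\equiv0$ be analytic in $|z|<1$, and let $r_k$ be nondegenerate $[m_k|n_k]$ Pad\'e approximants of $f$ with $n_k\to\infty$. Let $N_k,K_k,S_k$ be the corresponding quantities, formed after dividing $f$ by the positive constant that gives \eqref{scaling}. If $\kappa(S_k)^{1/N_k}\to1$, then $r_k\to f$ locally uniformly in $|z|<1$. If $m_k/n_k$ is bounded and $K_k^{1/N_k}\to1$, the converse holds as well.
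\end{corollary}

\subsection{Conditioning of the Pad\'e map}

The Pad\'e map sends $(c_0,\dots,c_{N-1})$ to $(p,q)$, normalized by
\begin{equation}\label{normal}
 \|p\|^2+\|q\|^2=1,\qquad q(0)>0 .
\end{equation}
At real data with \eqref{scaling} and a nondegenerate approximant, its forward and backward condition numbers are, by \cite[Theorem~1.2]{BM},
\[
 \kappa_{for}=\|T^\dagger Q\|,\qquad\kappa_{back}=\|Q^{-1}T\| .
\]
For complex data we take these formulas as definitions. It is deduced in \cite{BM} that robustness implies forward stability. The reverse implication is observed there numerically, without proof.

\begin{theorem}\label{thm_map}
Under the assumptions of Theorem~\ref{thm_main} and with \eqref{normal}, the following holds.
\begin{description}
\item[(a)] If $m\ge n-1$, then $\displaystyle\frac{K}{(4n+1)\sqrt{2N}}\le\kappa_{for}\le2(n+1)K$.
\item[(b)] For all $m$ we have $\beta/N\le\kappa_{back}\le G^\gamma\beta$.
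\end{description}
\end{theorem}

For $m\ge n-1$, the singular value test of \cite{GGT} is therefore necessary and sufficient for forward stability. The lower bound in (a) can fail already for $m=n-2$, see Example~\ref{ex_forward}.

\subsection{Spurious poles of nearby rational functions}

We now return to arbitrary rational functions. Put
\[
 \theta=\Bigl(\frac{N}{\min\{m,n\}+1}\Bigr)^{1/2}.
\]
Then $\theta\le\sqrt N$ in all cases, and $\theta\le\sqrt2$ for $|m-n|\le1$.

\begin{theorem}\label{thm_rat}
Let $r=p/q\in\RR_{m,n}$ be nondegenerate, and let $\mu=\theta\,\kappa(S)$.
\begin{description}
\item[(a)] If $\widetilde r\in\RR_{m,n}$ and $\chi_\TT(r,\widetilde r)<1/\mu$, then $\widetilde r$ is nondegenerate, and
\[
 \widetilde r^{\,\#}(z)\le\frac{\mu}{1-\mu\,\chi_\TT(r,\widetilde r)}\sum_{j=0}^{N-1}|z|^{2j},\qquad z\in\D .
\]
\item[(b)] If $\widetilde r\in\RR_{m,n}$ and $\chi_\TT(r,\widetilde r)\le1/(2\mu)$, then the residue of $\widetilde r$ at a simple pole in $\D$ has modulus at least $1/(2N\mu)$. The same lower bound holds for the distance between a pole and a zero of $\widetilde r$ in $\D$.
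\item[(c)] If $\widetilde r$ is meromorphic on $\D$ and $\chi_\D(r,\widetilde r)\le1/3$, then a pole and a zero of $\widetilde r$ in $\D$ are at distance at least $1/(3N\mu)$.
\end{description}
\end{theorem}

This contains (R1), (R2) and (R3). The first assertion of (a) proves the conjecture on (R3), and parts (a) and (b) need closeness only on the circle. For $m=n$, the radius of the neighborhood grows from order $N^{-2}\kappa(S)^{-2}$ to order $\kappa(S)^{-1}$, and the lower bounds grow from order $N^{-3/2}\kappa(S)^{-1}$ to order $N^{-1}\kappa(S)^{-1}$. Both new orders are optimal by Example~\ref{ex_sharp}.

The examples are collected in \S\ref{sec2}. In \S\ref{sec3} we set up the linear algebra and prove Theorem~\ref{thm_map}(a). In \S\ref{sec4} we bound Pad\'e denominators from below, and deduce Theorem~\ref{thm_main} and Theorem~\ref{thm_map}(b). Theorem~\ref{thm_rat} and Corollary~\ref{cor_conv} are proved in \S\ref{sec5}. Related work is discussed in \S\ref{sec6}, and \S\ref{sec7} concludes.

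\section{Some examples}\label{sec2}

\begin{example}\label{ex_doublet}
Let $m=n\ge2$, $0<\epsilon<1$, $\nu=\sqrt{1+\epsilon^2}$ and $f(z)=(z^{n+1}-\epsilon z)/\nu$. Then
\[
 r(z)=-\frac{\epsilon^2z}{\nu(z^n+\epsilon)},\qquad \rho=\epsilon^{1/n},\qquad B(z)=\frac{z^n+\epsilon}{1+\epsilon z^n}.
\]
The rows of $C$ are orthogonal, and $K=\nu\le\sqrt2$. The coefficient of $z^{2n}$ in $1/B$ is $(1-\epsilon^2)\epsilon^{-3}$, so $\beta\ge(1-\epsilon^2)\rho^{-3n}$. Hence $\beta$ cannot be replaced by $\rho^{-N}$ in Theorem~\ref{thm_main}(b). For $\epsilon=2^{-n}$ we obtain a robust approximant with exponentially large $\kappa(S)$ and no doublet: all its poles are at distance $1/2$ from its only finite zero.
\end{example}

\begin{example}\label{ex_ratio}
Fix $n$ and let $f(z)=az^m/(1-z)^n$, with $a>0$ given by \eqref{scaling}. Then $r=f$ and $\beta=1$, and $a$ and $K$ do not depend on $m$. By \eqref{Omega1} below, $(n+2)\kappa(S)$ is at least the coefficient $\binom{m+2n-1}{n-1}$ of $z^{N-1}$ in $(1-z)^{-n}$, which grows like $m^{n-1}$. So no bound $\kappa(S)\le(NK)^c\beta$ with an absolute constant $c$ holds for all $m,n$.
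\end{example}

\begin{example}\label{ex_forward}
Let $(m,n)=(0,2)$ and $f(z)=\epsilon-\nu z^2$, with $0<\epsilon<1$ and $\nu=\sqrt{1-\epsilon^2}$. Then $r(z)=\epsilon^2/(\epsilon+\nu z^2)$ and
\[
 T=\begin{bmatrix}1&-\epsilon&0&0\\0&0&-\epsilon&0\\0&\nu&0&-\epsilon\end{bmatrix},\qquad
 Q=\frac1{\sqrt{1+\epsilon^4}}\begin{bmatrix}\epsilon&0&0\\0&\epsilon&0\\\nu&0&\epsilon\end{bmatrix}.
\]
Here $K=1/\epsilon$. Dividing the second rows of both matrices by $\epsilon$ does not change $T^\dagger Q$, and shows that $\kappa_{for}\to1$ as $\epsilon\to0$.
\end{example}

\begin{example}\label{ex_sharp}
Let $m=n$ and $0<\epsilon\le1/2$. First take $q=1-z^n$ and $p=q-\epsilon$. For $g=g_0+z^ng_1$ with $g_0\in\PP_{n-1}$ and $g_1\in\PP_n$, the equation $S(u,v)=g$ is solved by $v=(g_0+g_1)/\epsilon$, $u=v-g_1$. Thus $\|S^\dagger\|\le2.4/\epsilon$. Together with $\sqrt2\le\|S\|\le2\sqrt2$ and \eqref{pointwise} at $z=1$, this gives $\sqrt2/\epsilon\le\kappa(S)\le7/\epsilon$. The pole at $1$ has residue $\epsilon/n\le21/(N\kappa(S))$, and the zero $(1-\epsilon)^{1/n}$ is within $2\epsilon/n$ of it. The lower bounds in Theorem~\ref{thm_rat}(b),(c) therefore have the right order.

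Next take $p=1$ and $q=\epsilon z^n$. Then $SS^*$ is diagonal, and $\kappa(S)=\sqrt{1+\epsilon^2}/\epsilon=1/\chi_\D(r,\infty)$. For $h>0$ let
\[
 \widetilde r(z)=\frac{z-1-h^2}{h(z-1)} .
\]
Since $|\widetilde r|\ge1/h$ on $\D$, we have $\chi_\D(r,\widetilde r)\le1/\kappa(S)+h$, while the residue at $1$ is $-h$. The degenerate function $1/h$ satisfies the same distance bound. Letting $h\to0$, we see that no neighborhood of radius larger than $1/\kappa(S)$ excludes small residues or degeneracy.
\end{example}

\section{Forward conditioning and proof of Theorem~\ref{thm_map}(a)}\label{sec3}

In this section and the next, $p/q$ is a nondegenerate Pad\'e approximant and \eqref{scaling} holds. We write $f_N=\sum_{j<N}c_jz^j$. The first lemma is a variant of \cite[Lemma~3.2]{BM}.

\begin{lemma}\label{lem_basic}
We have $S^\dagger=T^\dagger Q^{-1}$, and
\begin{gather}
 1\le K\le\|T^\dagger\|\le2\sqrt{n+1}\,K,\qquad\|T\|\le\sqrt{n+2},\label{basic1}\\
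 \|Q\|\le\|q\|_\infty\le\sqrt{n+1}\,\|S\|,\label{basic2}\\
 |q(z)f_N(z)-p(z)|\le\sqrt n\,\|q\|_\infty|z|^N,\qquad z\in\D.\label{basic3}
\end{gather}
Under \eqref{normal}, we also have $1/\sqrt2\le\|q\|_\infty\le\sqrt{n+1}$.
\end{lemma}

\begin{proof}
The formula for $S^\dagger$ follows from $S=QT$. The matrix $T$ and one of its right inverses have the form
\[
 T=\begin{bmatrix}I&-C_0\\0&-C\end{bmatrix},\qquad R=\begin{bmatrix}I&-C_0C^\dagger\\0&-C^\dagger\end{bmatrix}.
\]
The last $n+1$ columns of $T$ and the rows of $C$ have norm at most $1$. Hence $\|T\|^2\le n+2$, $\|C_0\|^2\le n+1$ and $K\ge1$. The last block row of $T$ shows that $\sigma_N(T)\le\sigma_n(C)$. Moreover $\|T^\dagger\|\le\|R\|\le1+\sqrt{n+2}\,K\le2\sqrt{n+1}\,K$. This proves \eqref{basic1}.

Inequality \eqref{basic2} holds because $\|q\|_\infty\le\sqrt{n+1}\,\|q\|$ and $q$ is a column of $S$. Finally, $qf_N=p+z^Ne$ with $e\in\PP_{n-1}$, so
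\[
 \|p\|^2+\|e\|^2=\|qf_N\|^2\le\|q\|_\infty^2 .
\]
This gives \eqref{basic3}, and under \eqref{normal} it gives $1\le2\|q\|_\infty^2$.
\end{proof}

For a polynomial $h$, let $L(h)$ be the coefficient of $z^{N-1}$ in $fh$. By \eqref{scaling} and \eqref{pade},
\begin{equation}\label{L}
 |L(h)|\le\|h\|,\qquad L(qa)=0\quad\text{for }a\in\PP_{n-1},
\end{equation}
the latter because $\deg(pa)<N-1$. The entries of $C$ are $L(z^{n-i}z^j)$, and therefore
\begin{equation}\label{lambda}
 \frac1K=\min_{0\ne a\in\PP_{n-1}}\frac{\lambda(a)}{\|a\|},\qquad
 \lambda(a):=\max_{0\ne h\in\PP_n}\frac{|L(ah)|}{\|h\|}.
\end{equation}
We also use the divided difference $D_\eta h=(h-h(\eta))/(z-\eta)$. On $\PP_k$ we have $D_\eta=\sum_{j=1}^k\eta^{j-1}D_0^j$ and $\|D_0\|\le1$, so
\begin{equation}\label{dd}
 \|D_\eta h\|\le k\|h\|,\qquad h\in\PP_k,\ \eta\in\D .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm_map}(a)]
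The upper bound follows from Lemma~\ref{lem_basic}. For the lower bound, we build a right inverse of $C$ from the response of the Pad\'e map to a single perturbation.

Choose $\zeta\in\TT$ with $|q(\zeta)|=\|q\|_\infty$, and put
\[
 g(z)=\sum_{j=0}^{N-1}\zeta^jz^{N-1-j},\qquad(u,v)=T^\dagger Qg .
\]
Then $\|v\|\le\sqrt N\kappa_{for}$ and $u-fv=qg$ modulo $z^N$. Multiply this relation by $a\in\PP_{n-1}$ and compare the coefficients of $z^{N-1}$. We have $\deg(ua)<N-1$, and $\deg(qa)\le N-1$ because $m\ge n-1$. Hence
\begin{equation}\label{repro}
 L(va)=-q(\zeta)a(\zeta),\qquad a\in\PP_{n-1}.
\end{equation}
For $\eta\in\TT\setminus\{\zeta\}$ let $w_\eta=(q(\eta)v-v(\eta)q)/(z-\eta)\in\PP_{n-1}$. For $a\in\PP_{n-1}$,
\[
 aw_\eta=v\,\frac{q(\eta)a-a(\eta)q}{z-\eta}+q\,\frac{a(\eta)v-v(\eta)a}{z-\eta},
\]
and both fractions belong to $\PP_{n-1}$. Thus \eqref{L} and \eqref{repro} give
\[
 (\zeta-\eta)L(aw_\eta)=-q(\zeta)\bigl(q(\eta)a(\zeta)-a(\eta)q(\zeta)\bigr)=q(\eta)L(av)+q(\zeta)^2a(\eta).
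\]
By \eqref{dd}, $\|w_\eta\|\le n\|q\|_\infty(\|v\|+|v(\eta)|)$. It follows that
\[
 \|q\|_\infty|a(\eta)|\le\lambda(a)\bigl((2n+1)\|v\|+2n|v(\eta)|\bigr).
\]
Taking $L^2(\TT)$ norms in $\eta$, we get $\|q\|_\infty\|a\|\le(4n+1)\|v\|\lambda(a)$. With \eqref{lambda} and $\|q\|_\infty\ge1/\sqrt2$, this yields $K\le(4n+1)\sqrt{2N}\,\kappa_{for}$.
\end{proof}

\section{Lower bounds for denominators and proof of Theorem~\ref{thm_main}}\label{sec4}

For general $q,b\in\PP_n$, the ratio $\|q\|_\infty\|b\|_\infty/\|qb\|_\infty$ can be exponentially large in $n$; see \cite{Boyd} for the sharp growth. The first step is to show that this cannot happen if $q$ is the denominator of a robust approximant.

\begin{lemma}\label{lem_flat}
For all $b\in\PP_n$ we have $2\|q\|_\infty\|b\|_\infty\le G\,\|qb\|_\infty$.
\end{lemma}

\begin{proof}
Fix $\eta\in\TT$, and put $g=qb\in\PP_{2n}$ and $a=D_\eta q\in\PP_{n-1}$. For $h\in\PP_n$, the product rule has the two forms
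\[
 D_\eta(qh)=q\,D_\eta h+h(\eta)a=ah+q(\eta)D_\eta h .
\]
Since $L(qD_\eta h)=0$, we obtain $L(ah)=h(\eta)L(a)-q(\eta)L(D_\eta h)$. The first form with $h=b$ gives $L(D_\eta g)=b(\eta)L(a)$. Together,
\[
 b(\eta)L(ah)=h(\eta)L(D_\eta g)-g(\eta)L(D_\eta h).
\]
For $\|h\|=1$, the right-hand side has modulus at most $(2n\sqrt{n+1}+n)\|g\|_\infty$, by \eqref{L} and \eqref{dd}. Hence \eqref{lambda} implies
\[
 |b(\eta)|\,\|a\|\le K\bigl(2n\sqrt{n+1}+n\bigr)\|g\|_\infty .
\]
From $q=q(\eta)+(z-\eta)a$ we get $\|q\|_\infty\le|q(\eta)|+2\sqrt n\,\|a\|$. Since $K\ge1$, we conclude that
\[
 |b(\eta)|\,\|q\|_\infty\le\bigl(1+6n(n+1)K\bigr)\|g\|_\infty\le6(n+1)^2K\,\|g\|_\infty .\qedhere
\]
\end{proof}

The second step turns such an inequality into a pointwise lower bound, provided that there are no zeros in the disk.

\begin{lemma}\label{lem_outer}
Let $w\in\PP_n$ have no zeros in $|z|<1$. Suppose that $\|w\|_\infty\le1$, and that $2\|b\|_\infty\le A\|wb\|_\infty$ for all $b\in\PP_n$. Then
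\[
 |w(z)|\ge A^{-6}\quad\text{for }|z|\le A^{-2/n},\qquad\text{and}\qquad\|Q(1/w)\|\le A^{8+2m/n}.
\]
\end{lemma}

\begin{proof}
The choice $b=1$ gives $\|w\|_\infty\ge2/A$, so $A\ge2$. Put $\delta=(2/n)\log A$ and $s=e^{-\delta}=A^{-2/n}$, and fix a real $t$. We claim that
\begin{equation}\label{nearby}
 |w(e^{it'})|\ge1/A\qquad\text{for some real $t'$ with }|t-t'|\le\delta .
\end{equation}
This is clear if $\delta\ge\pi$. Otherwise, with the Chebyshev polynomial $\mathcal T_n$, define $b\in\PP_n$ by
\[
 b(e^{i(t+\varphi)})=e^{in\varphi/2}\,\mathcal T_n\Bigl(\frac{\cos(\varphi/2)}{\cos(\delta/2)}\Bigr).
\]
Since $1/\cos x\ge\cosh x$ on $[0,\pi/2)$, we have $\|b\|_\infty\ge\cosh(n\delta/2)>A/2$. Thus $\|wb\|_\infty\ge2\|b\|_\infty/A>1$. On the other hand, $|wb|\le1$ for $\delta\le|\varphi|\le\pi$. So $|wb|$ attains its maximum at a point with $|\varphi|<\delta$, and there $|w|\ge2/A$. This proves \eqref{nearby}.

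Next we move inwards. For $|\xi|=1\le|z_0|$,
\[
 |s\xi-z_0|^2-s|\xi-z_0|^2=(1-s)(|z_0|^2-s)\ge0 .
\]
Applying this to each zero $z_0$ of $w$ gives $|w(se^{it'})|\ge s^{n/2}|w(e^{it'})|\ge A^{-2}$.

The function $U(\zeta)=-\log|w(e^{i\zeta})|$ is harmonic and nonnegative in the upper half-plane. The pseudohyperbolic distance between $t+i\delta$ and $t'+i\delta$ is
\[
 d=\frac{|t-t'|}{|t-t'+2i\delta|}<\frac12 .
\]
By Harnack's inequality, $U(t+i\delta)\le\frac{1+d}{1-d}\,U(t'+i\delta)\le6\log A$. As $t$ was arbitrary, $|w|\ge A^{-6}$ on $|z|=s$, and hence on $|z|\le s$ by the minimum principle.

Finally, conjugation with $\mathrm{diag}(1,s,\dots,s^{N-1})$ shows that, for any power series $h$ and any $0<s\le1$,
\begin{equation}\label{dilate}
 \|Q(h)\|\le s^{-(m+n)}\|Q(h(s\,\cdot))\| .
\end{equation}
Therefore $\|Q(1/w)\|\le s^{-(m+n)}A^6=A^{8+2m/n}$.
\end{proof}

\begin{proof}[Proof of \eqref{beta}]
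Let $B_\tau=(z-\tau)/(1-\overline\tau z)$ with $0<|\tau|<1$. The matrix $Q(B_\tau)$ is a contraction, and it is isometric on the $(N-1)$-dimensional space $(1-\overline\tau z)\PP_{N-2}$. So $N-1$ of its singular values equal $1$, and the last one is $|\det Q(B_\tau)|=|\tau|^N$. Thus $\|Q(1/B_\tau)\|=|\tau|^{-N}$. The upper bound in \eqref{beta} follows by submultiplicativity. The lower bound follows from $Q(1/B_{\tau_j})=Q(1/B)\,Q(B/B_{\tau_j})$, where the last factor is a contraction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(a),(b)]
Put $\Omega=\|q\|_\infty\|Q^{-1}\|$. We have $Q^{-1}=TS^\dagger$, $T^\dagger=S^\dagger Q$ and $\kappa(S)\le\kappa(T)\kappa(Q)$. By Lemma~\ref{lem_basic},
\begin{equation}\label{Omega1}
 \max\{K,\Omega\}\le(n+2)\kappa(S),\qquad\kappa(S)\le2(n+2)K\Omega\le G\,\Omega .
\end{equation}
In view of \eqref{beta}, it remains to show that
\begin{equation}\label{Omega2}
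 \beta\le\Omega\le G^{\gamma-1}\min\bigl\{\beta,\ \rho^{-(5m+17n)}\bigr\}.
\end{equation}
Write $q=\|q\|_\infty Bw$. Then $w\in\PP_n$ has no zeros in $|z|<1$, and $|w|=|q|/\|q\|_\infty$ on $\TT$. By Lemma~\ref{lem_flat}, we may apply Lemma~\ref{lem_outer} to $w$ with $A=G$. Hence $\|Q(w)\|\le1$ and $\|Q(1/w)\|\le G^{\gamma-1}$. Since $\|q\|_\infty Q^{-1}=Q(1/B)Q(1/w)$, we obtain $\beta\le\Omega\le G^{\gamma-1}\beta$.

Now let $w_1(z)=q(\rho z)/\|q\|_\infty$. This polynomial has no zeros in $|z|<1$ either, and $\|w_1\|_\infty\le1$. For $b\in\PP_n$, the maximum principle and Lemma~\ref{lem_flat} give
\[
 2\|b\|_\infty\le2\|b(\cdot/\rho)\|_\infty\le G\max_{|z|=1/\rho}|w_1(z)b(z)|\le G\rho^{-2n}\|w_1b\|_\infty ,
\]
where the last step uses $w_1b\in\PP_{2n}$. By \eqref{dilate} and Lemma~\ref{lem_outer} with $A=G\rho^{-2n}$,
\[
 \Omega\le\rho^{-(m+n)}\|Q(1/w_1)\|\le\rho^{-(m+n)}(G\rho^{-2n})^{8+2m/n}=G^{\gamma-1}\rho^{-(5m+17n)} .\qedhere
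\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(c)]
We have the partial fraction decomposition
\[
 \frac1{B(z)}=\prod_{j=1}^\ell(-\overline{\tau_j})+\sum_{j=1}^\ell\frac1{B'(\tau_j)(z-\tau_j)} .
\]
Summing the moduli of the Taylor coefficients gives $\|Q(1/(z-\tau_j))\|\le N\rho^{-N}$. Hence
\[
 \beta\le1+nN\rho^{-N}/\Delta\le N^2\rho^{-N}/\Delta .
\]
By part (b), it suffices to prove $\rho^{-N}\le\sqrt n\,G^\gamma/(\Delta\alpha)$.

If $\rho>G^{-2/n}$, then $\rho^{-N}\le G^{2N/n}\le G^\gamma$, and we are done. Otherwise choose $j$ with $|\tau_j|=\rho$. With $w$ as above, Lemma~\ref{lem_outer} gives
\[
 |q'(\tau_j)|=\|q\|_\infty|B'(\tau_j)w(\tau_j)|\ge\|q\|_\infty\Delta\,G^{-6}.
\]
By \eqref{basic3}, $|p(\tau_j)|\le\sqrt n\,\|q\|_\infty\rho^N$. Thus $\alpha\le|p(\tau_j)/q'(\tau_j)|\le\sqrt n\,G^6\rho^N/\Delta$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_map}(b)]
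The matrices $Q^{-1}T$ and $Q^{-1}$ have the same first column. The norm of the triangular Toeplitz matrix $Q^{-1}$ is at most the sum of the moduli of the entries of this column. Hence
\[
 \|Q^{-1}\|/\sqrt N\le\kappa_{back}\le\sqrt{n+2}\,\|Q^{-1}\| .
\]
The last assertion of Lemma~\ref{lem_basic} turns this into $\Omega/N\le\kappa_{back}\le G\,\Omega$, and \eqref{Omega2} completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm_rat} and of Corollary~\ref{cor_conv}}\label{sec5}

For $a,b\in\mathbb C^2$, let $|a|$ be the Euclidean length and $a\wedge b=a_2b_1-a_1b_2$. We regard $x=(p,q)$ as a polynomial with values in $\mathbb C^2$, so that $Sy=x\wedge y$. Let $\sigma=1/\|S^\dagger\|$. Since $x$ spans the kernel of $S$,
\begin{equation}\label{kernel}
 \text{every two-dimensional subspace of $\PP_m\times\PP_n$ contains some $y\ne0$ with }\sigma\|y\|\le\|x\wedge y\| .
\end{equation}
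Indeed, it suffices to take $y$ orthogonal to $x$. As in \cite[\S4]{BM}, we take norms in
\[
 (1,z,\dots,z^{N-1})S=\bigl(q(z),\dots,z^mq(z),-p(z),\dots,-z^np(z)\bigr)
\]
and obtain
\begin{equation}\label{pointwise}
 |x(z)|\ge\sigma\quad(z\in\mathbb C),\qquad|x(z)|\le\theta\|S\|=\mu\sigma\quad(z\in\TT).
\end{equation}

The proofs of (R2) and (R3) in \cite{BM} pass from values to coefficients and then perturb $S$. Each of these steps costs a factor $\kappa(S)$. We avoid both by applying \eqref{kernel} to a subspace built from $\widetilde r$.

\begin{proof}[Proof of Theorem~\ref{thm_rat}(a)]
Write $\widetilde r=\widetilde p/\widetilde q$ in lowest terms, and put $\widetilde x=(\widetilde p,\widetilde q)$ and $\delta=\chi_\TT(r,\widetilde r)$. Then $\widetilde x$ vanishes nowhere, and $|x\wedge\widetilde x|\le\delta|x||\widetilde x|$ on $\TT$. The identity $(x\wedge y)\widetilde x=(x\wedge\widetilde x)y+(\widetilde x\wedge y)x$ and \eqref{pointwise} show that, for every $y$,
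\begin{equation}\label{triangle}
 |x\wedge y|\le\mu\sigma\Bigl(\delta|y|+\frac{|\widetilde x\wedge y|}{|\widetilde x|}\Bigr)\qquad\text{on }\TT .
\end{equation}

Suppose that $\widetilde r$ is degenerate. Then $\widetilde x$ and $z\widetilde x$ span a two-dimensional subspace of $\PP_m\times\PP_n$, on which $\widetilde x\wedge y=0$. By \eqref{kernel} and \eqref{triangle} we get $1\le\mu\delta$, contrary to the assumption.

Now fix $z_0\in\D$, and put
\[
 M=\widetilde r^{\,\#}(z_0)=\frac{|\widetilde x(z_0)\wedge\widetilde x'(z_0)|}{|\widetilde x(z_0)|^2},\qquad k=\sum_{j=0}^{N-1}|z_0|^{2j}.
\]
We may assume that $M>0$. Then $\widetilde x$ and $D_{z_0}\widetilde x$ are linearly independent, because their values $\widetilde x(z_0)$ and $\widetilde x'(z_0)$ at $z_0$ are. Choose $y=a\widetilde x+bD_{z_0}\widetilde x$, with $a,b\in\mathbb C$, according to \eqref{kernel}. At $z_0$ we have
\[
 |b|\,M\,|\widetilde x(z_0)|^2=|\widetilde x(z_0)\wedge y(z_0)|\le|\widetilde x(z_0)|\sqrt k\,\|y\| .
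\]
For $z\ne z_0$ we have $\widetilde x(z)\wedge y(z)=-b\,\widetilde x(z)\wedge\widetilde x(z_0)/(z-z_0)$. Hence \eqref{triangle} becomes
\begin{equation}\label{pointest}
 |x(z)\wedge y(z)|\le\mu\sigma\Bigl(\delta|y(z)|+\frac{\sqrt k\,\|y\|}{M|z-z_0|}\Bigr),\qquad z\in\TT\setminus\{z_0\}.
\end{equation}

Choose $\omega\in\TT$ with $|\omega-z_0^N|\ge1$, and take the quadratic mean of \eqref{pointest} over the $N$ solutions of $z^N=\omega$. For polynomials of degree less than $N$, such as $x\wedge y$ and $y$, this mean equals the norm $\|\cdot\|$. At these points,
\[
 \frac1{z-z_0}=\frac1{\omega-z_0^N}\sum_{j=0}^{N-1}z_0^jz^{N-1-j},
\]
so the quadratic mean of $1/|z-z_0|$ is at most $\sqrt k$. We conclude that
\[
 \sigma\|y\|\le\|x\wedge y\|\le\mu\sigma(\delta+k/M)\|y\|,
\]
that is, $M\le\mu k/(1-\mu\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_rat}(b),(c)]
We pass from the spherical derivative to poles as in \cite[\S5]{BM}. Let $g$ be meromorphic on $\D$. Its residue at a simple pole $\tau$ has modulus $1/g^\#(\tau)$. Integration along a segment gives
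\[
 \chi(g(z_1),g(z_2))\le|z_1-z_2|\max_\D g^\#,\qquad z_1,z_2\in\D .
\]
In case (b), part (a) gives $\widetilde r^{\,\#}\le2N\mu$ on $\D$. Both claims follow, since $\chi(0,\infty)=1$.

In case (c), let $z_1$ be a zero and $z_2$ a pole of $\widetilde r$ in $\D$. The triangle inequality gives $\chi(r(z_1),r(z_2))\ge1/3$. Part (a), applied to $r$ itself, gives $r^\#\le N\mu$ on $\D$. Hence $|z_1-z_2|\ge1/(3N\mu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_conv}]
Let $\nu_k$ be the scaling constants. Since $f\not\equiv0$ is analytic in the disk, they are bounded away from zero, and $\nu_k^{1/N_k}\to1$. By \eqref{pointwise}, \eqref{basic2} and \eqref{basic3}, we have for $|z|\le t<1$
\[
 \chi\Bigl(\frac{r_k(z)}{\nu_k},\frac{f(z)}{\nu_k}\Bigr)\le\sqrt{n_k+1}\,\kappa(S_k)\Bigl(\frac{|f(z)-f_{N_k}(z)|}{\nu_k}+\sqrt{n_k}\,t^{N_k}\Bigr).
\]
If $\kappa(S_k)^{1/N_k}\to1$, the right-hand side tends to zero geometrically in $N_k$, uniformly for $|z|\le t$. The functions $f/\nu_k$ are uniformly bounded there. So $|r_k-f|/\nu_k$, and then $|r_k-f|$, tend to zero geometrically as well.

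Conversely, locally uniform convergence implies that the radii $\rho_k$ tend to $1$. Under the additional assumptions, Theorem~\ref{thm_main}(b) then gives $\kappa(S_k)^{1/N_k}\to1$.
\end{proof}

\section{Numerical coprimeness and other related results}\label{sec6}

\subsection{Other indicators for spurious poles}
The closest work after \cite{BM} is \cite{BLM}, where $\kappa(S)$ is replaced by a coprimeness parameter or by the maximum of the spherical derivative. For a single function $r$, these indicators can give much better bounds than $\kappa(S)$. The perturbation results of \cite{BLM} assume that the coefficient vectors are close. To deduce this from chordal closeness by \cite[Theorem~4.1]{BM} costs a further factor $N^{3/2}\kappa(S)$, which Theorem~\ref{thm_rat} avoids. A version of (R3) with the first power of a condition number is given in \cite[Corollary~6.3]{BM}, for consecutive Pad\'e approximants on a diagonal and for the square Sylvester matrix.

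The dimension count \eqref{kernel} is modeled on the easy half of the theorem of Adamjan, Arov and Krein \cite{AAK}. Georgiou and Smith \cite{GS} bound the distance to systems of lower degree, in the gap metric, by Hankel singular values. The nondegeneracy statement in Theorem~\ref{thm_rat}(a) is an analogue of their lower bound.

\subsection{Inverses of Sylvester and Toeplitz matrices}
Fricain, Hartmann, Ross and Timotin \cite{FHRT} bound the inverse of a general Sylvester matrix in terms of the values of each polynomial at the zeros of the other, with constants that depend on the degrees. Theorem~\ref{thm_main}(b) is restricted to Pad\'e approximants, but for bounded $m/n$ its dependence on the degrees is polynomial.

It is classical that a zero of a fixed symbol inside the disk makes the inverses of its triangular Toeplitz matrices grow exponentially \cite{RT}; see \cite[\S2.7]{W} for a recent version with two symbols. This is the mechanism behind Theorem~\ref{thm_main}(a), and it is pointed out in \cite[\S2]{BM} for the example of Mascarenhas \cite{Masc}. In part (b) the degree of the symbol grows with the order of the matrix. Example~\ref{ex_ratio} shows that zeros on the circle matter as well, and Lemmas~\ref{lem_flat} and~\ref{lem_outer} serve to control them.

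The kernel $w_\eta$ in \S\ref{sec3} is a Bezoutian, and the inversion of Hankel matrices by Bezoutians is well known \cite{HR}. The Gohberg--Semencul formula used in \cite[\S6.3]{BM} involves a division by $q(0)$, which may be tiny. Our formula divides instead by a value of $q$ of maximal modulus.

\section{Conclusions}\label{sec7}

For nondegenerate Pad\'e approximants with the scaling \eqref{scaling}, the condition numbers of \cite{BM} are governed by two quantities, the singular value $1/K$ and the poles in the open unit disk:
\begin{itemize}
\item for $m\ge n-1$, the forward condition number equals $K$ up to a power of $N$;
\item for bounded $m/n$, the backward condition number and $\kappa(S)$ both equal $\beta$ up to a power of $NK$.
\end{itemize}
For general nondegenerate rational functions, the estimates of \cite{BM} on residues and degeneracy hold in a chordal neighborhood of radius $1/(2\theta\kappa(S))$. For $m=n$, all orders in Theorem~\ref{thm_rat}(b) are optimal.

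We have not determined the best exponent of $K$ in Theorem~\ref{thm_main}(b). We also leave open whether the factor $\theta$ in Theorem~\ref{thm_rat} is needed when $m$ and $n$ are of very different size.

\end{document}
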